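# Symmetry of Attention: What One Softmax Layer Can Approximate with Any Number of Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

A single multi-head softmax attention layer is the basic model in the theory of transformers. However, it has remained open whether this layer, with positional encodings and arbitrarily many heads, is a universal approximator. The positive results add other components, and the lower bounds restrict the size. In this work, we determine exactly which functions the layer approximates. With absolute embeddings and arbitrary relative biases, they are the functions whose mixed Hessian in any two context tokens is a symmetric matrix. We call this property **Hessian Symmetry**. For Gaussian tokens, it gives the optimal risk for every target. In particular, on the nearest-neighbor induction task with $n$ context tokens in $\mathbb R^d$, the optimal risk over all sizes and weights is $(d-1)\big(1-\frac{\pi^2+o(1)}{12\ln n}\big)$, whereas two layers achieve arbitrarily small risk. Finally, we prove that after adding a rotary encoding of dimension $r$, the layer is universal if and only if $n(d-1)<rd$.

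## 1 Introduction

Transformers [VSP+17] are used for text, images and time series, and attention is the only component that moves information between their tokens. Much of their theory therefore studies one multi-head attention layer with a linear readout.

For networks with one hidden layer, approximation theory starts from the fact that enough neurons approximate every continuous function [LLPS93]. The corresponding question for attention is:

*Which functions can one softmax attention layer approximate when the number of heads, the width and the weights are unrestricted?*

To our knowledge, it was not known whether the answer is "all of them". The universality theorems use feed-forward networks [YBR+20, KS24, FdHP24] or additional linear maps that mix positions [HLC+25, LHSL25]. The lower bounds of [SHT23, SHT24, AYB24, YJB+25, RST26] stop applying once the layer is large enough.

We answer the question using one property of softmax: its Jacobian is a covariance matrix, and hence symmetric. A head applies the same key map and the same value map at every position. As a result, every output $f$ of the layer satisfies

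$$\frac{\partial^2 f}{\partial x_{j,a}\,\partial x_{k,b}}=\frac{\partial^2 f}{\partial x_{j,b}\,\partial x_{k,a}}\tag{1}$$

for all context positions $j,k$ and all features $a,b$. These equations are linear and contain no weights, so they survive sums and limits. We then prove that there is no other obstruction.

We make the following contributions:

- We prove that the closure of one attention layer with additive positional information is exactly the solution space of (1) (Theorem 5.2). For Gaussian tokens, we compute the optimal risk of every square-integrable target (Theorem 5.3).
- We prove that one such layer, of any size, cannot implement a nearest-neighbor induction head, and we find the sharp asymptotics of its risk (Theorem 6.1).
- We find the exact context length at which a layer that also uses a rotary encoding stops being universal (Theorem 7.1).

## 2 Related Work

**Universal Approximation.** Yun et al. [YBR+20] proved universality for deep transformers. Kajitsuka and Sato [KS24] reduced the attention depth to one, and Furuya et al. [FdHP24] treated all context lengths at once. These constructions use feed-forward networks. The closest positive results are those of Liu et al. [LHSL25] and Hu et al. [HLC+25], which we discuss in Section 3. Fu et al. [FGBM23] study a single layer with many heads for ReLU attention.

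**Lower Bounds for One Layer.** Sanford et al. [SHT23, SHT24] use communication complexity to bound the product of head count, width and precision. Other works bound the number of heads [AYB24, YJB+25, RST26]. Two limitations that do not depend on size are of a different kind from ours. Luo et al. [LLZ+22] show that relative encodings fail on constant sequences, which absolute embeddings repair. Barnfield et al. [BSS26] show that one layer is suboptimal for a multi-modal regression model in the limit of infinite context. The covariance form of the softmax derivative is standard; its scalar case underlies the training analysis of wide attention in [KLS+24].

**Ridge Functions.** Sums of ridge functions with prescribed directions are governed by the polynomials that vanish on those directions [LP93]. Pacini et al. [PSLT25] apply this principle to shallow equivariant networks. We use the same principle, together with the device of differentiating in the parameters [LLPS93]. Our work lies in identifying the directions that softmax attention provides and in computing the resulting errors. Equations of the form (1) go back to John's study of the X-ray transform [Joh38].

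## 3 Background: Is One Attention Layer Universal?

There is evidence for a positive answer. On Boolean inputs, $2^n$ heads compute every function of $n$ bits [RST26]. On real inputs, one head is universal after a map $Z\mapsto\sum_iP_iZQ_i+R$ [LHSL25]. Two layers, or one layer followed by a softmax, are universal when combined with linear transformations and output matrices that act on positions [HLC+25]. However, a standard layer has no such maps across positions.

There is also evidence for a negative answer. An induction head finds an earlier token that matches the current one and outputs its successor. Such heads appear in two-layer attention-only models but not in one-layer models [ENO+21], and they also perform approximate, nearest-neighbor matching [OEN+22]. Sanford et al. [SHT24] prove that one layer needs size $\Omega(n)$ for exact matching. Their bound allows arbitrary token-wise networks, but it places no limit on larger layers.

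## 4 Preliminary: Problem Definition

Section 4.1 defines the model, and Section 4.2 defines the approximation tasks.

### 4.1 Model

The input consists of a context $X\in\mathbb R^{n\times d}$, with rows $x_1,\dots,x_n$, and a query token $x_{n+1}=q\in\mathbb R^d$. We study the output at the query.

**Definition 4.1 (Frequencies).** A frequency set is a finite nonempty set $\Theta=-\Theta$ of real algebraic numbers. We write $r:=|\Theta|$. An encoding with frequencies in $\Theta$ is a sequence of block-diagonal matrices $R_1,\dots,R_{n+1}$. Each $2\times2$ block has a fixed nonzero frequency $\theta\in\Theta$ and rotates by the angle $(j-n-1)\theta$ in $R_j$. If $0\in\Theta$, identity blocks of size one are also allowed.

The case $\Theta=\{0\}$ gives $R_j=I$, which is ordinary attention. The rotary encoding of [SLP+21] with head dimension $r$ has $\Theta=\{\pm10000^{-2k/r}:0\le k<r/2\}$.

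**Definition 4.2 (One attention layer).** Let $h_j:=Ex_j+p_j$. The class $\mathcal F_\Theta$ consists of all functions

$$f(X,q)=\langle\ell,h_{n+1}\rangle+\sum_{i=1}^H\sum_{j=1}^{n+1}\mathsf{softmax}_j(s^{(i)})\,\langle v^{(i)},h_j\rangle,\qquad s^{(i)}_j:=\langle W_Q^{(i)}h_{n+1},R_jW_K^{(i)}h_j\rangle+\beta^{(i)}_j .$$

The number of heads $H$, the embedding dimension, the head dimension and all weights are arbitrary. We write $\mathcal F_0:=\mathcal F_{\{0\}}$.

The vectors $p_j$ are absolute positional embeddings. The biases $\beta_j^{(i)}$ include those of T5 [RSR+20] and ALiBi [PSL22]. Every embedding is a linear image of the one-hot embedding $h_j=(x_j,e_j)$, so $\mathcal F_\Theta$ is a linear space. A layer with vector output is a tuple of elements of $\mathcal F_\Theta$.

### 4.2 Task and Data

We call $\mathcal F_\Theta$ *universal* if it is dense in $C(\mathcal K)$ for every compact set $\mathcal K$ of inputs.

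**Definition 4.3 (Optimal risk).** Let $\gamma$ be the law under which all entries of $X$ and $q$ are independent $\mathcal N(0,1)$ variables. For a square-integrable target $F$, define

$$\mathcal R_\Theta(F):=\inf_f\ \mathbb E_\gamma\|f-F\|_2^2,$$

where every coordinate of $f$ ranges over $\mathcal F_\Theta$. We write $\mathcal R_0:=\mathcal R_{\{0\}}$.

**Definition 4.4 (Nearest-neighbor induction).** Define $\mathsf{Ind}(X,q):=x_{J+1}$, where $J:=\arg\max_{j\in[n]}\langle q,x_j\rangle$.

## 5 One Layer Is Characterized by Hessian Symmetry

In Section 5.1, we describe the uniform closure of $\mathcal F_0$. In Section 5.2, we compute the optimal risk.

### 5.1 The Closure

**Definition 5.1.** A locally integrable function has *Hessian Symmetry* if it satisfies (1) in the sense of distributions for all $j,k\in[n]$ and $a,b\in[d]$. No condition is placed on its dependence on $q$.

**Theorem 5.2 (Informal version of Theorem D.1).** *For a continuous $F$ on an open convex domain, the following are equivalent:*

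- *$F$ can be approximated by $\mathcal F_0$, uniformly on compact sets.*
- *$F$ has Hessian Symmetry.*
- *$F$ can be approximated by sums of functions of the form $g(q,\sum_jb_jx_j)$.*

*Proof sketch.* For fixed $q$, a head is a derivative of a log-sum-exp function of $Xw$, which gives Hessian Symmetry. Conversely, derivatives of a head in its biases produce all exponentials along rank-one matrices. These generate all polynomial solutions of (1), and polynomial solutions are dense among all solutions. ∎

The weights $b_j$ in the third description do not depend on the input. Thus, at unlimited size, one attention layer has the same power as a bank of fixed linear filters over positions, each followed by its own nonlinearity.

### 5.2 The Optimal Risk

A Hermite coefficient tensor of a function of $X$ has $k$ position indices and $k$ feature indices. Let $\Pi$ average it over permutations of the feature indices alone.

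**Theorem 5.3 (Informal version of Theorem D.2).** *If $T_k(q)$ is the $k$-th Hermite tensor of $F(\cdot,q)$, then*

$$\mathcal R_0(F)=\sum_{k\ge2}\frac1{k!}\,\mathbb E_q\|T_k(q)-\Pi T_k(q)\|^2 .$$

For $2\le k\le\min\{n,d\}$, Corollary D.3 gives the following values.

| Target $F$ | $\mathcal R_0(F)/\mathbb E[F^2]$ |
|---|---|
| Permanent of a $k\times k$ submatrix of $X$ | $0$ |
| $x_{1,1}x_{2,2}\cdots x_{k,k}$ | $1-1/k!$ |
| Determinant of a $k\times k$ submatrix of $X$ | $1$ |

For example, no layer recovers more than half of the variance of $x_{1,1}x_{2,2}$. The statistic $\sum_{j<n}(x_{j,1}x_{j+1,2}-x_{j,2}x_{j+1,1})$, which measures which of two time series leads the other, is uncorrelated with every layer.

## 6 One Layer Fails on Induction at Every Size

In this section, we evaluate the formula of Theorem 5.3 on the induction task.

**Theorem 6.1 (Informal version of Theorem E.3).** *As $n\to\infty$, uniformly in $d\ge2$,*

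$$\mathcal R_0(\mathsf{Ind})=(d-1)\Big(1-\frac{\pi^2+o(1)}{12\ln n}\Big).$$

*Proof sketch.* In each direction orthogonal to $q$, the target weights the tokens by a vector field of the scores $z$. A layer can only realize the gradient part of that field. Selecting the best match uses the field $\nabla\max_jz_j$, while induction uses its shift by one position. By symmetry, we may replace the shift with a uniformly random cycle. The gradient part then has squared norm $\mathrm{Var}[\max_jz_j]+O(n^{-1/2})$. ∎

**Remark.** The zero predictor has risk $d+o(1)$. The two-layer circuit of [ENO+21] has arbitrarily small risk with one head per layer: the first head copies $x_{j-1}$ to position $j$, and the second attends with scores $\lambda\langle q,x_{j-1}\rangle$ for large $\lambda$. Hence the gap between one and two layers persists at unlimited size and precision.

## 7 A Sharp Threshold for Rotary Encodings

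A rotary encoding makes the key map depend on the position, so (1) no longer holds. In this section, we determine when this restores universality.

**Theorem 7.1 (Informal version of Theorem F.2).** *The class $\mathcal F_\Theta$ is universal if and only if $n(d-1)<rd$.*

*Proof sketch.* The layer provides a ridge direction $Y\in\mathbb R^{n\times d}$ when the rows of $Y$ can be rescaled so that every column is a trigonometric sequence with frequencies in $\Theta$. This is a homogeneous system of $(n-r)d$ linear equations in $n$ unknowns. If $(n-r)d<n$, almost every $Y$ admits a rescaling with no zero entry. Otherwise, a maximal minor of the system gives a differential operator whose square annihilates every head. ∎

For $r=1$, the layer is universal only when $n=1$ or $d=1$. For $d>r$, the condition is $n\le r$. Induction itself needs much less than universality.

**Proposition 7.2 (Informal version of Proposition F.3).** *If $r\ge2$, then $\mathcal R_\Theta(\mathsf{Ind})=0$ for all $n$ and $d$.*

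## 8 Discussion

Section 8.1 lists other architectures that obey Hessian Symmetry, and Section 8.2 states the limits of our results.

### 8.1 Changes That Preserve the Obstruction

Lemma C.1 fixes $q$ and treats everything outside the context as a constant. Its proof therefore also covers:

- **Masks and extra tokens,** including soft prompts and attention sinks.
- **Arbitrary processing of the query,** including a gate on each head.
- **A feed-forward network in parallel with attention,** since it reads only $q$.

Proposition D.4 shows that determinants remain uncorrelated with the layer when the tokens are normalized to a sphere before positional information is added.

### 8.2 Scope

Our lower bounds concern real-valued tokens, affine embeddings and a linear readout. They do not cover finite vocabularies, a feed-forward network in series with attention, or normalization applied after adding $p_j$. Theorem 6.1 thus complements the bound of [SHT24] and does not imply it.

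Our positive results give no bound on the number of heads and do not address training. They use absolute embeddings and biases, also in the rotary case. For $\mathcal F_0$, the biases can be absorbed into one extra head dimension.

## 9 Conclusion

We determined what one softmax attention layer approximates when its size is unrestricted. With additive positional information, the only obstruction is the symmetry of mixed Hessians, and this obstruction rules out nearest-neighbor induction. A rotary encoding removes it, but gives universality only for contexts with $n(d-1)<rd$.

## References

- [AYB24] N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
- [Bak75] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.
- [BSS26] N. Barnfield, S. Sen, P. Sur. Multi-layer cross-attention is provably optimal for multi-modal in-context learning. arXiv:2602.04872, 2026.
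- [Cra46] H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.
- [ENO+21] N. Elhage, N. Nanda, C. Olsson, et al. A mathematical framework for transformer circuits. Transformer Circuits Thread, 2021.
- [FdHP24] T. Furuya, M. V. de Hoop, G. Peyré. Transformers are universal in-context learners. arXiv:2408.01367, 2024.
- [FGBM23] H. Fu, T. Guo, Y. Bai, S. Mei. What can a single attention layer learn? A study through the random features lens. NeurIPS, 2023.
- [HLC+25] J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, H. Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
- [Hör90] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.
- [Joh38] F. John. The ultrahyperbolic differential equation with four independent variables. Duke Math. J. 4, 1938.
- [KLS+24] Y. Ke, Y. Liang, Z. Shi, Z. Song, C. Yang. Curse of attention: A kernel-based perspective for why transformers fail to generalize on time series forecasting and beyond. arXiv:2412.06061, 2024.
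- [KS24] T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.
- [LHSL25] H. Liu, J. Y.-C. Hu, Z. Song, H. Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
- [LLPS93] M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. Neural Networks 6, 1993.
- [LLZ+22] S. Luo, S. Li, S. Zheng, T.-Y. Liu, L. Wang, D. He. Your transformer may not be as powerful as you expect. NeurIPS, 2022.
- [LP93] V. Lin, A. Pinkus. Fundamentality of ridge functions. J. Approx. Theory 75, 1993.
- [OEN+22] C. Olsson, N. Elhage, N. Nanda, et al. In-context learning and induction heads. Transformer Circuits Thread, 2022.
- [Pic68] J. Pickands. Moment convergence of sample extremes. Ann. Math. Statist. 39, 1968.
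- [PSL22] O. Press, N. A. Smith, M. Lewis. Train short, test long: Attention with linear biases enables input length extrapolation. ICLR, 2022.
- [PSLT25] M. Pacini, G. Santin, B. Lepri, S. Trivedi. On universality classes of equivariant networks. NeurIPS, 2025.
- [RSR+20] C. Raffel, N. Shazeer, A. Roberts, et al. Exploring the limits of transfer learning with a unified text-to-text transformer. JMLR 21, 2020.
- [RST26] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046, 2026.
- [SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of transformers. NeurIPS, 2023.
- [SHT24] C. Sanford, D. Hsu, M. Telgarsky. One-layer transformers fail to solve the induction heads task. arXiv:2408.14332, 2024.
- [SLP+21] J. Su, Y. Lu, S. Pan, et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.
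- [VSP+17] A. Vaswani, N. Shazeer, N. Parmar, et al. Attention is all you need. NeurIPS, 2017.
- [YBR+20] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.
- [YJB+25] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662, 2025.

# Appendix

## A Notations

We write $[n]:=\{1,\dots,n\}$, $\mathsf{lse}(s):=\ln\sum_je^{s_j}$, and $\circ$ for the entrywise product. Matrices and tensors carry the Frobenius inner product. Norms of functions are Gaussian $L^2$ norms.

Let $U\subseteq\mathbb R^n$ be spanned by the vectors $(\cos j\theta)_{j\in[n]}$ and $(\sin j\theta)_{j\in[n]}$ for $\theta\in\Theta$. Define

$$\mathcal W:=\{W\in\mathbb R^{n\times d}:\text{every column of }W\text{ lies in }U\},\qquad \mathcal V:=\overline{\{\mathrm{diag}(b)W:\ b\in\mathbb R^n,\ W\in\mathcal W\}} .$$

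The rows of $W$ are $w_1,\dots,w_n$. For $\Theta=\{0\}$, the set $\mathcal V$ consists of the matrices $bw^\top$.

A tensor $T\in(\mathbb R^{n\times d})^{\otimes k}$ has entries $T[(j_1,a_1),\dots,(j_k,a_k)]$. It is *symmetric* if it is invariant under permutations of these $k$ pairs. We define

$$(\Pi T)[(j_1,a_1),\dots,(j_k,a_k)]:=\frac1{k!}\sum_{\sigma\in S_k}T[(j_1,a_{\sigma(1)}),\dots,(j_k,a_{\sigma(k)})].$$

This is an orthogonal projection, and it maps symmetric tensors to symmetric tensors.

## B Tools and Facts

**Fact B.1 (Duality).** Call a finite signed measure $\nu$ on the inputs *admissible* if $\int e^{c(\|X\|+\|q\|)}\,\mathrm d|\nu|<\infty$ for all $c$. Its Laplace transform

$$\widehat\nu(Y,y):=\int e^{\langle Y,X\rangle+\langle y,q\rangle}\,\mathrm d\nu$$

is entire and determines $\nu$. Every continuous linear functional on $C(\mathcal K)$ or on $L^2(\gamma)$ is integration against an admissible measure. By the Hahn–Banach theorem, $F$ lies in the closure of a linear space if every such functional that annihilates the space also annihilates $F$.

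**Fact B.2 (Hermite expansion).** Define $\mathsf{He}_k$ by $e^{\langle y,x\rangle-\|y\|^2/2}=\sum_k\frac1{k!}\langle\mathsf{He}_k(x),y^{\otimes k}\rangle$. For a square-integrable function $g$ of a standard Gaussian vector, let $T_k(g):=\mathbb E[g\,\mathsf{He}_k]$, which is symmetric. Then:

- $g=\sum_k\frac1{k!}\langle T_k(g),\mathsf{He}_k\rangle$ and $\|g\|^2=\sum_k\frac1{k!}\|T_k(g)\|^2$.
- The entries of $\mathsf{He}_k$ are products of univariate Hermite polynomials, and $\langle\mathsf{He}_k(x),y^{\otimes k}\rangle$ is a polynomial in $\langle y,x\rangle$.
- If $g$ is locally Lipschitz and $\nabla g$ has polynomial growth, then $T_{k+1}(g)[i,I]=T_k(\partial_ig)[I]$.

**Fact B.3 (Malgrange's approximation theorem, see [Hör90, Section 7.6]).** Let $\Omega\subseteq\mathbb R^N$ be open and convex. Let $u\in C^\infty(\Omega)$ solve a finite system $P_i(\partial)u=0$ with constant coefficients. Then $u$ is a limit in $C^\infty(\Omega)$ of linear combinations of solutions of the form $p(x)e^{\langle\zeta,x\rangle}$, where $p$ is a polynomial and $\zeta\in\mathbb C^N$.

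**Fact B.4 (Gaussian maxima, [Cra46, Pic68]).** Let $V_n$ be the variance of the maximum of $n$ independent $\mathcal N(0,1)$ variables. Then $V_n=\frac{\pi^2+o(1)}{12\ln n}$.

**Fact B.5 (Lindemann–Weierstrass, [Bak75, Theorem 1.4]).** If $\alpha_1,\dots,\alpha_N$ are distinct algebraic numbers, then $e^{\alpha_1},\dots,e^{\alpha_N}$ are linearly independent over the algebraic numbers.

## C Structure of a Head

### C.1 What Every Head Satisfies

**Lemma C.1.** Fix $q$, and let $\phi(X)$ be one head of Definition 4.2. Then:

- Part 1. We have $\phi=\langle\mathsf{softmax}(s),o\rangle$, where $s_{n+1}$ and $o_{n+1}$ are constants and
$$s_j=\langle w_j,x_j\rangle+c_j,\qquad o_j=\langle v,x_j\rangle+c_j'\qquad(j\in[n])$$
for some $W\in\mathcal W$, $v\in\mathbb R^d$ and constants $c_j,c'_j$.
- Part 2. If $\Theta=\{0\}$, then $\nabla_{x_j}\nabla_{x_k}^\top\phi$ is a symmetric matrix for all $j,k\in[n]$.

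*Proof.* **Proof of Part 1.** Expanding the score gives $w_j=E^\top W_K^\top R_j^\top W_Qh_{n+1}$. Every entry of $R_j$, viewed as a sequence in $j\in[n]$, lies in $U$. Hence $W\in\mathcal W$. The form of $o_j$ follows from $h_j=Ex_j+p_j$.

**Proof of Part 2.** Here all $w_j$ equal one vector $w$. Let $\Sigma(s):=\nabla^2\mathsf{lse}(s)$, the covariance matrix of the softmax distribution. We have

$$\nabla_{x_j}\nabla_{x_k}^\top\phi=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\nabla_{x_j}\nabla_{x_k}^\top\mathsf{lse}(s+to)=\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\Sigma_{jk}(s+to)\,(w+tv)(w+tv)^\top ,$$

where the first step uses $\nabla\mathsf{lse}=\mathsf{softmax}$, and the second step is the chain rule. The last matrix is symmetric for every $t$. ∎

### C.2 What the Heads Generate

**Lemma C.2.** Let $\nu$ be an admissible measure that annihilates $\mathcal F_\Theta$. Then:

- Part 1. $\widehat\nu(Y,y)=0$ for all $Y\in\mathcal V$ and $y\in\mathbb R^d$.
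- Part 2. If $\Theta=\{0\}$, then $\nu$ annihilates $P(q)\,(b^\top Xw)^k$ for every polynomial $P$, all $b\in\mathbb R^n$, $w\in\mathbb R^d$ and $k\ge0$.

Only heads of dimension $r$ are used in the proof.

*Proof.* **Proof of Part 1.** Fix $W\in\mathcal W$, $y\in\mathbb R^d$ and $\lambda\in(0,\infty)^n$. Use the embedding $h_j=(x_j,e_j)$ and one block for each nonnegative frequency. Let $\eta\in\mathbb R^r$ have a one in the first coordinate of each block and zeros elsewhere.

As $\kappa$ ranges over $\mathbb R^r$, the vector $(\langle\eta,R_j\kappa\rangle)_{j\in[n]}$ ranges over $U$. Hence there is $K_0\in\mathbb R^{r\times d}$ with $K_0^\top R_j^\top\eta=w_j$ for all $j\in[n]$. Put $w_{n+1}:=K_0^\top\eta$ and $\tau:=1-\epsilon\langle w_{n+1}+y,q\rangle$. Choose a head with

$$W_Qh_{n+1}=\tau\eta,\qquad W_Kh_j=K_0x_j+\frac{\mathbf 1[j=n+1]}{\epsilon\|\eta\|^2}\,\eta .$$

Give it the biases $\beta_j=\ln\lambda_j$ for $j\in[n]$ and $\beta_{n+1}=-1/\epsilon$, and the values $\mathbf 1[j=n+1]$. Since $R_{n+1}=I$, its scores are

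$$s_j=\tau\langle w_j,x_j\rangle+\ln\lambda_j\quad(j\in[n]),\qquad s_{n+1}=\tau\langle w_{n+1},q\rangle-\langle w_{n+1}+y,q\rangle .$$

The head takes values in $[0,1]$. Letting $\epsilon\to0$ and using dominated convergence, we get

$$\int\Big(1+\sum_{j=1}^n\lambda_je^{\langle w_j,x_j\rangle+\langle y,q\rangle}\Big)^{-1}\mathrm d\nu=0 .$$

Let $k\in\mathbb Z_{>0}^n$ and $|k|:=\sum_jk_j$. Apply $\partial_\lambda^k$ and let $\lambda\to0$. Both operations pass under the integral, because the denominator is at least $1$ and $\nu$ is admissible. This gives

$$\widehat\nu(\mathrm{diag}(k)W,\ |k|y)=0.$$

We may rescale $W$ and $y$ freely, so $\widehat\nu(\mathrm{diag}(b)W,y)=0$ for every $b$ with positive rational entries. The left side is entire in $b$, so it vanishes for all $b$. Continuity extends the conclusion to $\mathcal V$.

**Proof of Part 2.** By Part 1, $\widehat\nu(t\,bw^\top,y)=0$ for all $t$ and $y$. Differentiate in $t$ and $y$ at zero. ∎

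### C.3 Doubly Symmetric Tensors

**Lemma C.3.** For a symmetric tensor $T\in(\mathbb R^{n\times d})^{\otimes k}$, the following are equivalent:

1. $T$ is invariant under exchanging the feature indices $a_1$ and $a_2$ (no condition if $k\le1$).
2. $\Pi T=T$.
3. $T$ is a linear combination of tensors $(bw^\top)^{\otimes k}$.

*Proof.* Clearly (3) implies (2), and (2) implies (1).

Assume (1). Since $T$ is symmetric, it is invariant under every transposition of feature indices, and thus under all their permutations. Using symmetry again, it is also invariant under all permutations of the position indices. Hence $T\in\mathrm{Sym}^k(\mathbb R^n)\otimes\mathrm{Sym}^k(\mathbb R^d)$. By polarization, this space is spanned by the tensors $b^{\otimes k}\otimes w^{\otimes k}$, which gives (3). ∎

## D Hessian Symmetry

### D.1 Main Result 1: The Uniform Closure

**Theorem D.1 (Formal version of Theorem 5.2).** Suppose that:

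- $\Omega\subseteq\mathbb R^{n\times d}\times\mathbb R^d$ is open and convex.
- $F:\Omega\to\mathbb R$ is continuous.

Then the following are equivalent:

1. On every compact $\mathcal K\subset\Omega$, $F$ is a uniform limit of elements of $\mathcal F_0$.
2. $F$ has Hessian Symmetry on $\Omega$.
3. On every compact $\mathcal K\subset\Omega$, $F$ is a uniform limit of finite sums of functions $g(q,X^\top b)$, with $g$ continuous and $b\in\mathbb R^n$.

*Proof.* **(1) or (3) implies (2).** Elements of $\mathcal F_0$ are smooth and satisfy Eq. (1) by Lemma C.1. For smooth $g$, the mixed Hessian of $g(q,X^\top b)$ in $x_j,x_k$ is $b_jb_k$ times the Hessian of $g(q,\cdot)$, so it is symmetric. A continuous $g$ is a locally uniform limit of smooth ones. Finally, distributional equations are preserved under uniform limits on the support of a test function.

**(2) implies (1) and (3).** Fix $\mathcal K$. Mollifying $F$ at scale $\delta$ gives a smooth solution of Eq. (1) on the set of points whose distance from the complement of $\Omega$ exceeds $\delta$. This set is open and convex, and it contains $\mathcal K$ for small $\delta$. The mollifications converge to $F$ uniformly on $\mathcal K$. By Fact B.3, $F$ is therefore a uniform limit on $\mathcal K$ of entire solutions.

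The operators in Eq. (1) are homogeneous and real. So the real part of every Taylor polynomial of an entire solution is again a solution. It thus suffices to treat a real polynomial solution.

Expand this polynomial in monomials of $q$, and split each coefficient into homogeneous parts in $X$. Each part is a solution of the form $\langle T,X^{\otimes k}\rangle$ with $T$ symmetric. For such a polynomial, Eq. (1) is condition (1) of Lemma C.3. Hence every polynomial solution is a linear combination of functions $P(q)(b^\top Xw)^k$. These functions have the form required in (3). They also lie in the closure of $\mathcal F_0$ in $C(\mathcal K)$, by Part 2 of Lemma C.2 and Fact B.1. ∎

### D.2 Main Result 2: The Optimal Risk

Let $\mathcal J$ be the space of square-integrable functions $g(X)$ with $\Pi T_k(g)=T_k(g)$ for all $k$. By Fact B.2, the orthogonal projection onto $\mathcal J$ applies $\Pi$ to every Hermite tensor. We denote this projection by $\Pi$ as well.

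By Lemma C.3 and Fact B.2, $\mathcal J$ is the closed span of the polynomials in $b^\top Xw$, over all $b$ and $w$. In particular, $\mathcal J$ is invariant under permutations of the positions and under orthogonal changes of the feature basis.

**Theorem D.2 (Formal version of Theorem 5.3).** The closure of $\mathcal F_0$ in $L^2(\gamma)$ is $\{F:F(\cdot,q)\in\mathcal J\text{ for almost every }q\}$. Consequently, every $F\in L^2(\gamma)$ satisfies

$$\mathcal R_0(F)=\mathbb E_q\|(I-\Pi)F(\cdot,q)\|^2=\sum_{k\ge2}\frac1{k!}\,\mathbb E_q\|(I-\Pi)T_k(F(\cdot,q))\|^2 .$$

*Proof.* Every $f\in\mathcal F_0$ grows at most linearly, so it lies in $L^2(\gamma)$. For fixed $q$, all its derivatives in $X$ also grow at most linearly. By Fact B.2, $T_k(f(\cdot,q))=\mathbb E_X[\nabla_X^kf]$. This tensor satisfies condition (1) of Lemma C.3, by Part 2 of Lemma C.1. Hence $f(\cdot,q)\in\mathcal J$.

The space in the statement is closed, and the functions $P(q)(b^\top Xw)^k$ span a dense subspace of it. These functions lie in the closure of $\mathcal F_0$, by Part 2 of Lemma C.2 and Fact B.1. This proves the first claim. The formula is the squared distance from $F$ to this space. ∎

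### D.3 Examples

**Corollary D.3.** Let $2\le k\le\min\{n,d\}$, and let $Z$ be a $k\times k$ submatrix of $X$. Then

$$\mathcal R_0(\mathrm{per}\,Z)=0,\qquad\mathcal R_0(\det Z)=\mathbb E[(\det Z)^2],\qquad\mathcal R_0\Big(\prod_{i=1}^kZ_{ii}\Big)=1-\frac1{k!}.$$

*Proof.* The $k!$ monomials $\prod_iZ_{i,\sigma(i)}$ are orthonormal Hermite polynomials. The projection $\Pi$ sends each of them to their average $\mathrm{per}\,Z/k!$, whose squared norm is $1/k!$. So $\Pi$ fixes the permanent and annihilates the determinant. Now apply Theorem D.2. ∎

**Proposition D.4.** Suppose that:

- $x_1,\dots,x_n,q$ are independent and have finite second moments.
- The law of each $x_j$, $j\in[n]$, is invariant under all orthogonal maps.
- $\Delta$ is a $k\times k$ minor of $X$ with $k\ge2$.

Then $\mathbb E[f\Delta]=0$ for every $f\in\mathcal F_0$.

*Proof.* Fix $u\in\mathbb R^d$. Conditionally on $Xu$, the rows of $X$ are independent, and by orthogonal invariance their means are multiples of $u$. Since $\Delta$ is multilinear and alternating in its rows, $\mathbb E[\Delta\mid Xu]=0$.

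Now fix $q$ and a head, with the notation of Lemma C.1. The function $\mathsf{lse}(s+to)$ depends only on $X(w+tv)$, so $\mathbb E_X[\Delta\cdot\mathsf{lse}(s+to)]=0$ for all $t$. Its difference quotients in $t$ are bounded by $\max_j|o_j|$. Differentiating at $t=0$ therefore gives $\mathbb E_X[\Delta\phi]=0$. The term $\langle\ell,h_{n+1}\rangle$ is constant in $X$, and $\mathbb E[\Delta]=0$. ∎

## E Induction

### E.1 Projection of a Weighted Sum

Let $d\ge2$, and let $z,\xi\in\mathbb R^n$ be the first two columns of $X$. For a square-integrable field $g:\mathbb R^n\to\mathbb R^n$, put $F_g(X):=\langle g(z),\xi\rangle$. Note that $\|F_g\|^2=\mathbb E\|g(z)\|_2^2$.

**Lemma E.1.** Define $A_k[j,I]:=T_k(g_j)[I]$ for $j\in[n]$ and $I\in[n]^k$. Then

$$\|\Pi F_g\|^2=\sum_{k\ge0}\frac1{(k+1)!}\Big(\|A_k\|^2+k\sum_{I\in[n]^{k-1}}\sum_{i,j}A_k[j,i,I]\,A_k[i,j,I]\Big),$$

where the second term is absent for $k=0$.

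*Proof.* The function $F_g$ is linear in the second column and does not involve later columns. So an entry of $T_{k+1}(F_g)$ vanishes unless exactly one feature index is $2$ and all others are $1$. Suppose the position indices are $j_0,\dots,j_k$ and the feature $2$ is in slot $l$. Then the entry is $A_k[j_l,j_{-l}]$, where $j_{-l}$ lists the other positions.

Applying $\Pi$ replaces this entry, for each of the $k+1$ choices of $l$, with

$$\overline A_k[j_0,\dots,j_k]:=\frac1{k+1}\sum_{l=0}^kA_k[j_l,j_{-l}].$$

The tensor $\overline A_k$ is the full symmetrization of $A_k$. Therefore

$$\|\Pi T_{k+1}(F_g)\|^2=(k+1)\|\overline A_k\|^2=(k+1)\langle A_k,\overline A_k\rangle=\|A_k\|^2+k\sum_{I,i,j}A_k[j,i,I]\,A_k[i,j,I],$$

where the second step holds because symmetrization is an orthogonal projection, and the third step separates $l=0$ from $l\ge1$. Summing over $k$ with Fact B.2 proves the lemma. ∎

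### E.2 Averaging over Cycles

**Lemma E.2.** Suppose that:

- $n\ge3$, and $B\in\mathbb R^{n\times n}$ is symmetric with zero row sums.
- $\sigma$ is a uniformly random permutation of $[n]$ consisting of a single $n$-cycle.

Then

$$\Big|\mathbb E_\sigma\sum_{i,j}B_{i,\sigma(j)}B_{j,\sigma(i)}\Big|\le\frac{n}{(n-1)(n-2)}\|B\|^2\le\frac{9}{2n}\|B\|^2 .$$

*Proof.* Let $D:=\sum_iB_{ii}^2$ and $O:=\sum_{i\ne j}B_{ij}^2$. Since $\sigma(i)$ is uniform on $[n]\setminus\{i\}$, the terms with $i=j$ contribute $O/(n-1)$.

For $i\ne j$, the pair $(a,b)=(\sigma(i),\sigma(j))$ satisfies $a\ne i$, $b\ne j$, $a\ne b$ and $(a,b)\ne(j,i)$. There are $(n-1)(n-2)$ such pairs. Each arises from exactly $(n-3)!$ cycles, as one sees by contracting the two prescribed arcs. The sum of $B_{ib}B_{ja}$ over these pairs is

$$B_{ij}^2-\big((B^2)_{ij}-B_{ii}B_{ij}-B_{jj}B_{ij}\big)-B_{ii}B_{jj}.$$

Here the first term is the sum over all $a\ne i$ and $b\ne j$, by the zero row sums. The second term removes $a=b$, and the third removes $(a,b)=(j,i)$.

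We also have

$$\sum_{i\ne j}(B^2)_{ij}=-(D+O),\qquad\sum_{i\ne j}B_{ii}B_{ij}=-D,\qquad\sum_{i\ne j}B_{ii}B_{jj}=(\mathrm{tr}B)^2-D,$$

where the first two identities again use the zero row sums. So the total over $i\ne j$ is $2O-(\mathrm{tr}B)^2$, and the expectation equals

$$\frac O{n-1}+\frac{2O-(\mathrm{tr}B)^2}{(n-1)(n-2)}=\frac{nO-(\mathrm{tr}B)^2}{(n-1)(n-2)} .$$

The claim follows from $(\mathrm{tr}B)^2\le nD$ and $D+O=\|B\|^2$. ∎

### E.3 Main Result 3: The Optimal Risk for Induction

**Theorem E.3 (Formal version of Theorem 6.1).** Let $n\ge3$ and $d\ge2$, and let $V_n$ be as in Fact B.4. Then

$$\Big|\frac{\mathcal R_0(\mathsf{Ind})}{d-1}-(1-V_n)\Big|\le\frac6{\sqrt n}.$$

*Proof.* **Reduction to one direction.** Applying Theorem D.2 to each coordinate gives

$$\mathcal R_0(\mathsf{Ind})=\mathbb E_q\sum_{a=1}^d\|(I-\Pi)\langle u_a,\mathsf{Ind}(\cdot,q)\rangle\|^2$$

for the standard basis $u_1,\dots,u_d$. For fixed $q$, the sum is the trace of a quadratic form, so any orthonormal basis gives the same value. Take $u_1=q/\|q\|$ and write $X$ in this basis, which preserves $\mathcal J$. Then $J=\arg\max_jz_j$. Put $\chi_j(z):=\mathbf 1[J=j]$.

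The first coordinate of the target is a function of $z$, so it lies in $\mathcal J$. The second coordinate is $F_g$ with $g=(0,\chi_1,\dots,\chi_{n-1})$, because $x_{n+1}=q$ is orthogonal to $u_2$. The remaining coordinates contribute the same amount as the second. Since $\|F_g\|^2=1-1/n$, we obtain

$$\mathcal R_0(\mathsf{Ind})=(d-1)\big(1-1/n-\|\Pi F_g\|^2\big).\tag{2}$$

**Passing to a cycle.** For an $n$-cycle $\sigma$, let $g^\sigma_j:=\chi_{\sigma(j)}$. Permuting the rows of $X$ conjugates $\sigma$ and preserves both $\mathcal J$ and the Gaussian law. All $n$-cycles are conjugate, so $\rho:=\|\Pi F_{g^\sigma}\|^2$ does not depend on $\sigma$.

For $\sigma(j)=j-1\bmod n$, we have $g^\sigma-g=(\chi_n,0,\dots,0)$. Thus $\|F_{g^\sigma}-F_g\|=n^{-1/2}$. Both functions have norm at most $1$, so

$$\big|\,\|\Pi F_g\|^2-\rho\,\big|\le2/\sqrt n.\tag{3}$$

**Computing $\rho$.** Let $N_k[j,I]:=T_k(\chi_j)[I]$. Since $\chi=\nabla\max_jz_j$ almost everywhere, Fact B.2 gives $N_k=T_{k+1}(\max_jz_j)$. In particular, $N_k$ is fully symmetric, and

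$$\sum_{k\ge0}\frac{\|N_k\|^2}{(k+1)!}=V_n,\qquad\sum_{k\ge0}\frac{\|N_k\|^2}{k!}=\sum_j\mathbb E[\chi_j^2]=1.\tag{4}$$

Let $k\ge1$ and $I\in[n]^{k-1}$. Because $\sum_j\chi_j=1$, the symmetric matrix $B=N_k[\cdot,\cdot,I]$ has zero row sums. Apply Lemma E.1 with $A_k[j,\cdot]=N_k[\sigma(j),\cdot]$, and average over $\sigma$. This gives

$$|\rho-V_n|\le\sum_{k\ge1}\frac{k}{(k+1)!}\cdot\frac9{2n}\|N_k\|^2\le\frac9{2n},\tag{5}$$

where the first step uses Lemma E.2 for each $I$ together with the first identity in Eq. (4), and the second step uses the second identity.

By Eqs. (2), (3) and (5), the error in the statement is at most $\frac2{\sqrt n}+\frac{11}{2n}$. For $n\ge3$, this is at most $\frac6{\sqrt n}$. ∎

## F Rotary Encodings

### F.1 General Position of the Frequencies

**Lemma F.1.** The space $U$ has the following properties:

- Part 1. If $n\le r$, then $U=\mathbb R^n$.
- Part 2. If $m:=n-r\ge1$, then $U$ is the kernel of a matrix $C\in\mathbb R^{m\times n}$ in which every $m$ columns are linearly independent.

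*Proof.* Write $\Theta=\{\theta_1<\dots<\theta_r\}$, and take integers $j_1<\dots<j_r$. We have

$$\det\big(e^{\mathrm ij_k\theta_l}\big)_{k,l}=\sum_{\sigma\in S_r}\mathrm{sgn}(\sigma)\,e^{\mathrm i\alpha_\sigma},\qquad\alpha_\sigma:=\sum_kj_k\theta_{\sigma(k)} .$$

All $\alpha_\sigma$ are algebraic. By the rearrangement inequality, only the identity attains the largest of them, so its term survives when equal exponents are collected. By Fact B.5, the determinant is nonzero.

The real trigonometric sequences with frequencies in $\Theta$ therefore form an $r$-dimensional space, and restriction to any $r$ positions is an isomorphism onto $\mathbb R^r$. This proves Part 1.

For Part 2, we have $\dim U=r$, so $U=\ker C$ for some $C\in\mathbb R^{m\times n}$. A dependence among $m$ columns would give a nonzero element of $U$ with $r$ zeros, which is impossible. ∎

### F.2 Main Result 4: The Threshold

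**Theorem F.2 (Formal version of Theorem 7.1).** Let $\Theta$ be a frequency set of size $r$.

- Part 1. If $n(d-1)<rd$, then $\mathcal F_\Theta$ is dense in $C(\mathcal K)$ for every compact $\mathcal K$, and in $L^2(\gamma)$. Heads of dimension $r$ suffice.
- Part 2. If $n(d-1)\ge rd$, then some polynomial of degree $2n$ in $X$ is not in the $L^1$ closure of $\mathcal F_\Theta$ on any ball of inputs.

*Proof.* When $m=n-r\ge1$, define $M(Y)\in\mathbb R^{md\times n}$ for $Y\in\mathbb R^{n\times d}$ by

$$M(Y)\,b:=\big(C(b\circ Y_{\cdot,1}),\dots,C(b\circ Y_{\cdot,d})\big).$$

Then $M(Y)b=0$ if and only if $\mathrm{diag}(b)Y\in\mathcal W$. Column $j$ of $M(Y)$ is a linear function of row $j$ of $Y$.

We first note the following property:

$(\ast)$ For every $S\subseteq[n]$ with $|S|\le md$, there is a $Y$ for which the columns of $M(Y)$ indexed by $S$ are independent.

To see this, split $S$ into $d$ parts of size at most $m$, and let $Y_{\cdot,a}$ be the indicator of part $a$. The resulting submatrix is block diagonal, and each block has independent columns by Lemma F.1.

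**Proof of Part 1.** It suffices to show $\mathcal V=\mathbb R^{n\times d}$. Indeed, Lemma C.2 then gives $\widehat\nu=0$, and hence $\nu=0$, for every admissible annihilating measure, and Fact B.1 applies.

If $n\le r$, this follows from Part 1 of Lemma F.1. Otherwise, the hypothesis says $md\le n-1$. By $(\ast)$, every $md\times md$ minor of $M(Y)$ is a nonzero polynomial in $Y$. So all these minors are nonzero on a dense set of matrices $Y$.

Fix such a $Y$. Each column of $M(Y)$ is a combination of $md$ other columns, so $\ker M(Y)$ lies in no coordinate hyperplane. A real vector space is not a finite union of proper subspaces. Hence the kernel contains a vector $b$ with no zero entry. Then $W:=\mathrm{diag}(b)Y$ lies in $\mathcal W$, and $Y=\mathrm{diag}(b)^{-1}W\in\mathcal V$. Since $\mathcal V$ is closed, it is the whole space.

**Proof of Part 2.** The hypothesis says $m\ge1$ and $md\ge n$. By $(\ast)$ with $S=[n]$, some $n\times n$ minor $P(Y)$ of $M(Y)$ is a nonzero polynomial. It is linear in each row of $Y$. For $W\in\mathcal W$, we have $M(W)\mathbf 1=0$, so $P(W)=0$.

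For every smooth $G$, the chain rule and multilinearity give

$$P(\partial_X)\big[G(\langle w_1,x_1\rangle,\dots,\langle w_n,x_n\rangle)\big]=P(W)\,\partial_1\cdots\partial_nG=0 .$$

By Part 1 of Lemma C.1, for fixed $q$ a head is a sum of products $o\cdot\psi$, where $o$ is affine and $\psi$ has the form above. The Leibniz rule gives

$$P(\partial_X)(o\psi)=o\,P(\partial_X)\psi+\widetilde P(\partial_X)\psi=\widetilde P(\partial_X)\psi$$

for some operator $\widetilde P(\partial_X)$ with constant coefficients. Such operators commute, so $P(\partial_X)^2(o\psi)=0$. Hence $P(\partial_X)^2f=0$ for all $f\in\mathcal F_\Theta$. This equation passes, in the sense of distributions, to $L^1$ limits on any ball.

Finally, take $F(X):=P(X)^2=\sum_{|\alpha|=2n}c_\alpha X^\alpha$. Then $P(\partial_X)^2F=\sum_\alpha\alpha!\,c_\alpha^2$ is a positive constant, so $F$ is not such a limit. ∎

### F.3 Induction with One Rotary Frequency

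**Proposition F.3 (Formal version of Proposition 7.2).** If $r\ge2$, then $\mathcal R_\Theta(\mathsf{Ind})=0$.

*Proof.* For $j\in[n]$ and $q\in\mathbb R^d$, let $L_{j,q}$ be the linear space of matrices whose rows, except possibly row $j$, are multiples of $q$. We first show $L_{j,q}\subseteq\mathcal V$.

Take $Y\in L_{j,q}$, with row $j$ equal to $y$ and row $k$ equal to $c_kq$ for $k\ne j$. Choose a nonzero $\theta\in\Theta$. Since $\theta$ is algebraic and $\pi$ is not, $\sin(l\theta)\ne0$ for every nonzero integer $l$. Set

$$w_k:=\sin((k-j)\theta)\,q+\epsilon\cos((k-j)\theta)\,y,\qquad b_j:=\frac1\epsilon,\qquad b_k:=\frac{c_k}{\sin((k-j)\theta)}\quad(k\ne j).$$

Then $W\in\mathcal W$ and $\mathrm{diag}(b)W\to Y$ as $\epsilon\to0$. Hence $Y\in\mathcal V$.

Now let $\psi\in L^2(\gamma)$ be orthogonal to $\mathcal F_\Theta$. For each $Y\in\mathcal V$, Lemma C.2 and uniqueness of the Laplace transform in $q$ give

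$$\mathbb E_X\big[\psi(X,q)\,e^{\langle Y,X\rangle}\big]=0\qquad\text{for almost every }q.$$

The left side is continuous in $Y$ whenever $\psi(\cdot,q)$ is square-integrable. Using a countable dense subset of $\mathcal V$, we see that for almost every $q$ the identity holds for all $Y\in\mathcal V$ at once.

Fix such a $q$. Letting $Y$ range over $L_{j,q}$ and using uniqueness of the Laplace transform again, we get $\mathbb E_X[\psi\mid Xq,\,x_j]=0$ for every $j\in[n]$. In the decomposition

$$\mathsf{Ind}(X,q)=\sum_{j=1}^n\mathbf 1[J=j]\,x_{j+1},$$

each term depends only on $Xq$ and at most one row of $X$. So $\psi$ is orthogonal to every coordinate of $\mathsf{Ind}$, and Fact B.1 completes the proof. ∎
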